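# The Sharp Cost of Learning Nonlinear Control Variates in Fully Sequential Selection between Two Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Control variates reduce the sampling effort of ranking-and-selection procedures, but their coefficients must be learned. Tsai, Luo, Jiang and Yeh (2023) showed that nonlinear controls can be learned during a fully sequential procedure without losing asymptotic validity as the indifference-zone parameter $\delta$ tends to zero. We determine how cheap this learning can be. We consider two systems whose outputs are the sum of a mean, an unknown member of a known $p$-parameter Lipschitz family of controls, and normal noise with a known common variance. The cost of a procedure is the expected number of observations it takes, in the slippage configuration, beyond those needed by an oracle that knows the coefficients and has the same probability of correct selection (PCS).

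Suppose that the PCS tends to $1-\alpha$. For a bounded Lipschitz modulus, the worst-case cost of the best procedure is
$$
\big(4\kappa(\alpha)\,p+o(1)\big)\log(1/\delta),\qquad \kappa(\alpha)=\sup_{t>0}\frac{\mathrm E[\tau;\tau\le t]}{t},
$$
where $\tau$ is the stopping time of Wald's test for a Brownian drift. One fixed family forces this cost on every procedure, and for every family some procedure pays no more. If the modulus has only a finite moment of order $s>2$, the worst-case cost is $\delta^{-4/s}$ up to logarithmic factors. Under the second-moment condition of Tsai et al., the cost can be within logarithmic factors of the entire sample size.

**Keywords:** ranking and selection; nonlinear control variates; deficiency; minimax lower bound; sequential probability ratio test

## 1 Introduction

Ranking-and-selection (R&S) procedures use simulation to identify the system with the best mean. In the indifference-zone (IZ) formulation of Bechhofer (1954), the best system must be found with probability at least $1-\alpha$ whenever it leads by at least $\delta$. Fully sequential procedures, such as those of Paulson (1964) and Kim and Nelson (2001), save observations by stopping early. Control variates (CVs) save more by removing part of the output variance. Linear CVs were brought into R&S by Nelson and Staum (2006) and Tsai and Nelson (2010).

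Building on Kim and Henderson (2007), Tsai et al. (2023) allow the control to depend nonlinearly on a coefficient $\beta\in\mathbb R^p$. Their procedure $\mathcal{AFS}$ adjusts each observation with a coefficient fitted to earlier ones. As $\delta\to0$, it behaves as if the limiting coefficient were known. They also study a variant, $\mathcal{AFS}+$, that readjusts past observations, and use it as a heuristic benchmark for the least attainable sample size. A first-order limit cannot show how many observations are spent on learning $\beta$, or how many of them a better procedure could save.

The linear theory suggests a bounded cost. With $q$ normal controls, the fixed-sample loss ratio $(n-2)/(n-q-2)$ amounts to about $q$ observations (Lavenberg and Welch, 1981). For more general controls, Belomestny et al. (2022) bound the excess variance of empirical variance minimization in terms of metric entropy. Blanchet et al. (2023) obtain minimax rates over Sobolev classes and show that rare events can remove the benefit of a fitted control. The closest second-order results concern estimation at a fixed horizon. Golubev and Härdle (2000) treat partial linear models with a smooth nuisance function, and Li and Simchi-Levi (2026) obtain rates, sharp up to logarithmic factors, for regression adjustment in adaptive experiments. These results do not give the cost of learning a control when the sample size is chosen sequentially.

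In this paper we find that cost for two systems with normal residuals of known common variance. We measure it by the *deficiency* relative to an oracle, in the spirit of Hodges and Lehmann (1970). The answer depends on the Lipschitz modulus $W$ of the family. In the table, $L=\log(1/\delta)$, constants are omitted in the last two rows, and procedures have PCS tending uniformly to $1-\alpha$ in the slippage configuration.

| Condition | Some family forces at least | Every family permits at most |
|---|---|---|
| $W$ bounded | $(4\kappa(\alpha)p-o(1))L$ | $(4\kappa(\alpha)p+o(1))L$ |
| $\mathrm E W^s<\infty$, $s>2$ | $\delta^{-4/s}L^{-6}$ | $\delta^{-4/s}L^{2}$ |
| $\mathrm E W^2<\infty$ | $\delta^{-2}L^{-6}$ | not treated |

The lower bounds allow arbitrary sampling, fitting and stopping rules. Thus no refinement of $\mathcal{AFS}$ or $\mathcal{AFS}+$ has bounded cost in general, even with one parameter. The constant $\kappa(\alpha)$, about $0.39$ at $\alpha=0.05$, depends on the whole distribution of the oracle's stopping time.

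Several ingredients are borrowed. The benchmark is due to Wald (1947), and its expression through the terminal posterior is familiar from Morris and Strack (2019). Our main example uses the all-or-nothing transition for a hidden signal (Reeves et al., 2019; Niles-Weed and Zadik, 2020). The upper bound uses the information identity of Guo et al. (2005), the covering argument of Yang and Barron (1999), and sample splitting as in Avramidis and Wilson (1993). The new work is to carry these bounds through a data-dependent stopping time without losing the constant.

Section 2 sets up the model. Section 3 gives the lower bounds, Section 4 the procedures, and Section 5 some values of $\kappa(\alpha)$. Section 6 concludes. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Nonlinear Control Variates

Replication $j$ of system $i\in\{1,2\}$ yields an output $Y_{ij}$ and a control $C_{ij}$ with
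$$
Y_{ij}=\theta_i+f(C_{ij},\beta_i)+\epsilon_{ij}. \tag{1}
$$
The $C_{ij}$ are distributed as $C$, the $\epsilon_{ij}$ are standard normal, and all are independent. Any other known common residual variance is handled by rescaling. The function $f$ and the law of $C$ are known. The means $\theta_i$ and the coefficients $\beta_i\in\mathbf B$ are unknown. Throughout, we impose the following.

**Assumption 1.** The set $\mathbf B\subset\mathbb R^p$ is compact. There is a function $W$ with $\mathrm E[W(C)^2]<\infty$ such that, for all $\beta,\beta'\in\mathbf B$,
$$
\mathrm E f(C,\beta)=0,\qquad |f(\cdot,\beta)|\le W,\qquad |f(\cdot,\beta)-f(\cdot,\beta')|\le W\,|\beta-\beta'|.
$$

Assumptions 1–3 of Tsai et al. (2023) imply this after enlarging $W$. They also require continuous differentiability in $\beta$ on a neighborhood of $\mathbf B$. Both of our examples satisfy those three assumptions.

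### 2.2 The Oracle and the Deficiency

At each step, a procedure either samples one system or stops and selects. It may use all past data and independent randomization. Let $T_i$ be the number of observations from system $i$, and let $T=T_1+T_2$. Put $D=1$ if system 1 is selected and $D=-1$ otherwise.

An *instance* is a triple $x=(\nu,\beta_1,\beta_2)\in\mathbb R\times\mathbf B^2$. Under $\Pr_x$, a sign $H$ is chosen uniformly, and
$$
\theta_1=\nu+H\delta/2,\qquad \theta_2=\nu-H\delta/2.
$$
This is the slippage configuration, averaged over which system is best. Let $e_x=\Pr_x\{D\ne H\}$ and $d(e)=(1-2e)\log\frac{1-e}{e}$.

Wald's bound gives $\mathrm E_xT\ge 2d(e_x)/\delta^2$ even when the coefficients are known. An oracle attains this bound to within two observations (Remark 2). We define the deficiency and its worst case by
$$
\Delta_x=\mathrm E_xT-\frac{2d(e_x)}{\delta^2},\qquad \bar\Delta=\sup_x\Delta_x,
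$$
with $\Delta_x=\infty$ if $\mathrm E_xT=\infty$.

Fix $\alpha\in(0,1/2)$. Procedures are indexed by $\delta$. We call a procedure *asymptotically exact* if $\sup_x|e_x-\alpha|\to0$ as $\delta\to0$. We call it *valid* at $\delta$ if its PCS is at least $1-\alpha$ for all coefficients whenever $|\theta_1-\theta_2|\ge\delta$.

Let $b=\log\frac{1-\alpha}{\alpha}$. Let $\tau$ be the exit time from $(-b,b)$ of a Brownian motion with drift $1/2$ and unit variance, started at zero. It has a positive density on $(0,\infty)$ and mean $2d(\alpha)$. Define
$$
\kappa=\kappa(\alpha)=\sup_{t>0}\frac{\mathrm E[\tau;\tau\le t]}{t}\in(0,1).
$$

The oracle's log-likelihood ratio for $H$ at termination is
$$
\Lambda_T=\delta\sum_{j\le T_1}\big(Y_{1j}-f(C_{1j},\beta_1)-\nu\big)-\delta\sum_{j\le T_2}\big(Y_{2j}-f(C_{2j},\beta_2)-\nu\big).
$$
With $\varphi(u)=1/(1+e^u)$, set
$$
K(u,v)=d(\varphi(u))-d(\varphi(v))-d'(\varphi(v))\big(\varphi(u)-\varphi(v)\big).
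$$
The letter $c$ denotes positive constants that may change from line to line.

**Proposition 1.** *Suppose that $\mathrm E_xT<\infty$, and let $b_x=\log\frac{1-e_x}{e_x}$. Then*
$$
\Delta_x=\frac2{\delta^2}\,\mathrm E_xK(D\Lambda_T,b_x)=\frac2{\delta^2}\min_v\mathrm E_xK(D\Lambda_T,v). \tag{2}
$$
*The function $K(u,v)$ increases as $u$ moves away from $v$. Uniformly over $u\in\mathbb R$ and $v$ in a compact set,*
$$
\big|K(u,v)-\tfrac12(u-v)^2\big|\le c|u-v|^3,\qquad c^{-1}\min\{(u-v)^2,1\}\le K(u,v)\le c(u-v)^2. \tag{3}
$$

Thus the deficiency is essentially the mean squared distance by which the oracle's statistic misses a fixed boundary, divided by $\delta^2$.

## 3 The Lower Bounds

### 3.1 The Lower Bound with a Bounded Modulus

Let $C$ be uniform on $(0,1)$, and let $r_1(C),r_2(C),\dots$ be its binary digits, coded as $\pm1$. Fix a smooth $\psi:\mathbb R^p\to[0,1]$, supported in $(-\frac12,\frac12)^p$, with $\psi(0)=1$. Put $\rho_\ell=e^{-\sqrt\ell}$. The cube $(\frac1{\ell+1},\frac1\ell)^p$ contains
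$$
M_\ell=\Big\lfloor \frac1{\ell^2(\ell+1)\rho_\ell}\Big\rfloor^p
$$
disjoint open cubes of side $\ell\rho_\ell$. Call their centers $\beta_{\ell k}$. Choose $\ell_0$ so that $M_\ell\ge2$ for all $\ell\ge\ell_0$, take $\mathbf B=[0,1]^p$, and define
$$
f(C,\beta)=\sum_{\ell\ge\ell_0}\sum_{k=1}^{M_\ell}\rho_\ell\,\psi\Big(\frac{\beta-\beta_{\ell k}}{\ell\rho_\ell}\Big)\,r_k(C). \tag{4}
$$
The terms have disjoint supports in $\beta$. Those of level $\ell$ have size at most $\rho_\ell$ and gradient $O(1/\ell)$. Hence the series converges in $C^1(\mathbb R^p)$, and Assumption 1 holds with $W$ constant.

**Theorem 1.** *In model (1) with the family (4), every asymptotically exact procedure satisfies*
$$
\liminf_{\delta\to0}\frac{\bar\Delta}{\log(1/\delta)}\ge4\kappa(\alpha)p .
$$

**Corollary 1.** *For the same family, every procedure that is valid for all small $\delta$ satisfies*
$$
\sup_x\mathrm E_xT\ge\frac{2d(\alpha)}{\delta^2}+\big(4\kappa(\alpha)p-o(1)\big)\log\frac1\delta .
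$$

The intuition is as follows. At $\beta_{\ell k}$, one of $M_\ell$ digits affects the output. That digit stays hidden until about $2\rho_\ell^{-2}\log M_\ell$ observations have been taken, and the level $\ell$ can place this moment at any scaled time $t$. A run that stops at $\tau<t$ loses an amount proportional to $\tau/t$. A longer run can identify the digit and repair its earlier observations. The least favorable $t$ gives $\kappa(\alpha)$.

**Remark 1.** The coefficients used in the proof tend to the origin, so knowing that $\beta_i$ lies in a small fixed neighborhood of it does not help. Adding a fixed, bounded, mean-zero function of $C$ to (4) does not change the problem. The example can therefore have a variance reduction as close to 100% as desired.

### 3.2 The Lower Bound with an Unbounded Modulus

Fix $s\ge2$ and keep $C$ uniform. For $\ell\ge1$, now put
$$
\rho_\ell=\ell^{-3}4^{-\ell(1-1/s)},\qquad h_\ell(C)=\rho_\ell\big(1-4^\ell\,\mathbb 1\{C<4^{-\ell}\}\big).
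$$
Let $\psi_\ell:\mathbb R\to[0,1]$ be smooth and supported in $(\frac1{\ell+1},\frac1\ell)$, equal to one at the midpoint $\beta^{(\ell)}$, with $|\psi_\ell'|\le c\ell^2$. On $\mathbf B=[-1,1]$, define
$$
f(C,\beta)=\sum_{\ell\ge1}\big(\psi_\ell(\beta)-\psi_\ell(-\beta)\big)h_\ell(C). \tag{5}
$$
Each $h_\ell$ has mean zero. For each value of $C$ we have $\ell^2h_\ell(C)\to0$, so $f$ is continuously differentiable in $\beta$. We may take $W=c\sup_\ell\ell^2|h_\ell|$, for which $\mathrm EW^s\le c\sum_\ell\ell^{-s}<\infty$.

**Theorem 2.** *Let $s\ge2$. In model (1) with the one-parameter family (5), every asymptotically exact procedure satisfies*
$$
\liminf_{\delta\to0}\ \delta^{4/s}\log^6(1/\delta)\,\bar\Delta>0 .
$$

For $s=2$, the deficiency is at least a fraction of order $\log^{-6}(1/\delta)$ of the oracle's sample size. The moment condition of Tsai et al. (2023) therefore guarantees no polynomial rate of approach to oracle efficiency that is uniform in the coefficients.

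## 4 The Procedures

### 4.1 The Generic Procedure

We sample in rounds of $w\ge2$ observations per system. The *contrasts* of a round are each system's outputs minus their average in that round. We learn the controls from the contrasts and compare the means through the sums. Under (1), the noises in these two parts are independent.

Let $\mathcal G_n$ be generated by the controls and contrasts of the first $n$ rounds. The quantity to be removed from the output sum is
$$
S_n=\sum_{j\le nw}\big(f(C_{1j},\beta_1)-f(C_{2j},\beta_2)\big).
$$
An *adjustment* is a sequence of $\mathcal G_n$-measurable estimators $\widehat S_n$ of $S_n$, with $\widehat S_0=0$.

**Procedure 1 (The Generic Procedure).**

**Step 0. Setup:** Choose $w$ and an adjustment. Let $L=\log(1/\delta)$, $b_\delta=b+1/L$, $\gamma=2w\delta^2$ and $\bar n=\lceil L^2/\gamma\rceil$.

**Step 1. Initialization:** Set $n=0$ and $X(0)=0$.

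**Step 2. Updates:** Increase $n$ by one, take round $n$, and set
$$
X(n\gamma)=\delta\Big[\sum_{j\le nw}(Y_{1j}-Y_{2j})-\widehat S_n\Big].
$$
On $[(n-1)\gamma,n\gamma]$, let $X$ be the linear interpolant plus an independently generated Brownian bridge of duration $\gamma$.

**Step 3. Stopping Rule:** Stop if $|X|$ has reached $b_\delta$ or if $n=\bar n$. Let $t^*$ be the hitting time, or $\bar n\gamma$ if there is none. Select system 1 if $X(t^*)\ge0$, and system 2 otherwise. If the procedure has not stopped, go to Step 2.

**Remark 2.** The bridge removes overshoot. An oracle can use $w=1$, $\widehat S_n=S_n$, the boundary $\log\frac{1-e}{e}$ and no cap on $n$. For $e<1/2$, it then has error probability $e$ and $\mathrm E_xT\le2d(e)/\delta^2+2$.

### 4.2 The Procedure with a Bounded Modulus

Write $g=(f(\cdot,\beta_1),f(\cdot,\beta_2))$. For a pair of functions $u=(u_1,u_2)$, let $F_n(u)$ be the sum of $u_1(C_{1j})-u_2(C_{2j})$ over round $n$. Then $S_n=\sum_{j\le n}F_j(g)$.

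**Algorithm 1 (The posterior-mean adjustment).** Fix a prior on a finite subset of $\mathbf B^2$ and a set of refitting rounds. Let $\widehat g_n=\mathrm E[g\mid\mathcal G_n]$.

**Updating Rule:** At a refitting round, set $\widehat S_n=\mathrm E[S_n\mid\mathcal G_n]$. At any other round, set $\widehat S_n=\widehat S_{n-1}+F_n(\widehat g_{n-1})$.

The first rule readjusts the past, as $\mathcal{AFS}+$ does. The second adjusts only the new observations, as $\mathcal{AFS}$ does.

**Theorem 3.** *Consider model (1) with any fixed family satisfying Assumption 1 with $W$ bounded. One can choose $w=w(\delta)$ and a convex combination of adjustments from Algorithm 1 so that Procedure 1 is valid for all small $\delta$, is asymptotically exact, and satisfies*
$$
\limsup_{\delta\to0}\frac{\bar\Delta}{\log(1/\delta)}\le4\kappa(\alpha)p .
$$

No identifiability or convexity of the family is required. The convex combination comes from a minimax argument, and we do not claim that it is cheap to compute.

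### 4.3 The Procedure with an Unbounded Modulus

**Theorem 4.** *Consider model (1) with any fixed family satisfying Assumption 1 and $\mathrm EW^s<\infty$ for some $s>2$. With $w=2$ and no refitting rounds, one can choose a convex combination of adjustments from Algorithm 1 so that Procedure 1 is valid for all small $\delta$, is asymptotically exact, and satisfies*
$$
\bar\Delta=O\big(\delta^{-4/s}\log^2(1/\delta)\big).
$$

## 5 Numerical Values of the Constant

The density of $\tau$ has the classical expansion
$$
\frac{\pi\cosh(b/2)}{2b^2}\,e^{-t/8}\sum_{j\ge0}(-1)^j(2j+1)\,e^{-(2j+1)^2\pi^2t/(8b^2)}.
$$
Termwise integration gives the following approximate values, which the proofs do not use.

| $1-\alpha$ | Least favorable $t$ | $\kappa(\alpha)$ | $4\kappa(\alpha)$ |
|---|---|---|---|
| 0.90 | 5.3 | 0.38 | 1.5 |
| 0.95 | 8.0 | 0.39 | 1.6 |
| 0.99 | 13.4 | 0.43 | 1.7 |

As $\alpha\to0$, $\tau/(2b)\to1$ in probability, so $\kappa(\alpha)\to1$.

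## 6 Conclusions

For two systems with normal residuals of known common variance, learning a $p$-parameter control with bounded Lipschitz modulus costs $(4\kappa(\alpha)p+o(1))\log(1/\delta)$ observations in the worst case. With only $s>2$ moments of the modulus, the cost is polynomial in $1/\delta$, with sharp exponent $4/s$.

Our upper bounds compare a procedure with an oracle at the PCS actually attained, which exceeds $1-\alpha$ by $o(1)$. We have not shown that the bound of Corollary 1, stated at the nominal PCS, is attained. That would need a finer calibration of the boundary. The sharp constant for more than two systems, or for unknown residual variances, also remains open.

# Appendix

## A Proof of Proposition 1

Given $H$, each observation adds an independent $\mathrm N(H\delta^2/2,\delta^2)$ increment to the oracle's log-likelihood ratio, whichever system is sampled. Wald's identity gives $\delta^2\mathrm E_xT/2=\mathrm E_x[H\Lambda_T]$.

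Given the data at termination, $H$ has mean $\tanh(\Lambda_T/2)$, and the selection is wrong with probability $\varphi(D\Lambda_T)$. Since $d(\varphi(u))=u\tanh(u/2)$,
$$
\tfrac{\delta^2}2\mathrm E_xT=\mathrm E_x\,d(\varphi(D\Lambda_T)),\qquad e_x=\mathrm E_x\varphi(D\Lambda_T).
$$
Consequently $\mathrm E_xK(D\Lambda_T,v)=\delta^2\Delta_x/2+K(b_x,v)$ for every $v$. Differentiation gives
$$
\partial_uK(u,v)=\frac{u+\sinh u-v-\sinh v}{1+\cosh u}.
$$
This has the sign of $u-v$, has slope one at $u=v$, and has bounded first and second derivatives in $u$, uniformly for $v$ in a compact set. Together with $K(v,v)=0$, these facts give the monotonicity, (2) and (3). ∎

## B Proofs of Theorems 1 and 2

All arguments in this section apply along any sequence $\delta\to0$. We first show that a nearly optimal procedure must sample as the oracle does.

**Lemma 1 (Convergence of the Sample Sizes).** *Suppose that a procedure is asymptotically exact and $\delta^2\bar\Delta\to0$. Under any sequence of instances $x=(0,\beta_1,\beta_2)$, and hence under any sequence of mixtures of them,*
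$$
(\delta^2T_1,\delta^2T_2)\Rightarrow(\tau/2,\tau/2).
$$

*Proof.* We have $\delta^2\mathrm E_xT\to\mathrm E\tau$. By (2) and (3), $D\Lambda_T\to b$ in probability.

Continue the log-likelihood walk beyond $T$ by sampling system 1. For $0<\eta<b$, let $N_\eta$ be its exit time from $(-b+\eta,b-\eta)$. Then $\Pr_x\{T\ge N_\eta\}\to1$. Given $H$, the walk has the law of a Brownian motion with drift $H/2$ observed at multiples of $\delta^2$. Hence $\delta^2\min(T,N_\eta)\Rightarrow\tau_\eta$, the corresponding Brownian exit time. Fatou's lemma gives
$$
\limsup\ \delta^2\mathrm E_x[T-\min(T,N_\eta)]\le\mathrm E\tau-\mathrm E\tau_\eta .
$$
Since $\tau_\eta\uparrow\tau$ as $\eta\downarrow0$, we obtain $\delta^2T\Rightarrow\tau$.

Now let $x'=(\delta,\beta_1,\beta_2)$. Its statistic is $\Lambda_T'=\Lambda_T-\delta^2(T_1-T_2)$, and $D\Lambda'_T\to b$ in $\Pr_{x'}$-probability. For fixed $t$, consider the first $\lfloor t/\delta^2\rfloor$ observations of each system. Given $H$, their likelihood ratio of $x$ to $x'$ has second moment at most $e^{2t}$ under $x'$. Since $\delta^2T$ is tight under $\Pr_x$, the Cauchy–Schwarz inequality shows that $D\Lambda_T'\to b$ in $\Pr_x$-probability too. Subtracting gives $\delta^2(T_1-T_2)\to0$. ∎

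Consider the family (4). Fix $t>0$ and $\eta\in(0,1)$, and let $n=\lfloor t/(2\delta^2)\rfloor$. Take the least $\ell\ge\ell_0$ with $n\rho_\ell^2\le2(1-\eta)\log M_\ell$, and write $\rho=\rho_\ell$ and $M=M_\ell$. Since $\rho_{\ell+1}/\rho_\ell\to1$ and $\log M_\ell\sim p\log(1/\rho_\ell)$,
$$
n\rho^2\sim2(1-\eta)\log M\sim2(1-\eta)pL,\qquad n\rho^4\to0. \tag{6}
$$

Let $\nu=0$ and $\beta_i=\beta_{\ell k_i}$, where $k_1,k_2$ are independent and uniform on $\{1,\dots,M\}$. Until the end of the proof of Theorem 1, $\mathrm E$ includes this randomization. Put $\mathbf r_i=(r_{k_i}(C_{ij}))_{j\le n}$. Then $k_1,k_2,\mathbf r_1,\mathbf r_2$ are independent and uniform. Let $\mathcal D$ be generated by $H$, the procedure's randomization, and the first $n$ observations of each system.

**Lemma 2 (Asymptotic Independence of the Active Digits).** *We have $\mathrm E[AU]-\mathrm EA\,\mathrm EU\to0$, uniformly over complex random variables with $|A|,|U|\le1$ such that $A$ is $\mathcal D$-measurable and $U$ is a function of $(k_1,k_2,\mathbf r_1,\mathbf r_2)$.*

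*Proof.* Condition on $H$ and the procedure's randomization. First consider one system, and put $Z_j=Y_j-\theta$ and $\mathbf r^k=(r_k(C_j))_{j\le n}$. Let $Q$ be the law under which $Z=(Z_j)_{j\le n}$ is standard normal and independent of the controls. The law with active digit $k$ has $Q$-density
$$
\lambda_k=\exp(\rho\,\mathbf r^k\cdot Z-n\rho^2/2).
$$
Let $v_k$ be functions on $\{\pm1\}^n$ with $|v_k|\le1$ and averages $\bar v_k$. We claim that, uniformly in these functions,
$$
\mathrm E_Q\Big|\frac1M\sum_{k}\big(\lambda_kv_k(\mathbf r^k)-\bar v_k\big)\Big|\to0. \tag{7}
$$

Let $\tilde\lambda_k=\lambda_k\mathbb 1\{\lambda_k\le M^{1-\eta/2}\}$. When digit $k$ is active, $\log\lambda_k$ is $\mathrm N(n\rho^2/2,n\rho^2)$. By (6) and Chebyshev's inequality, $\mathrm E_Q(\lambda_k-\tilde\lambda_k)\to0$.

Given $Z$, the variables $\tilde\lambda_kv_k(\mathbf r^k)$ are independent under $Q$. The expected conditional variance of their average is at most $M^{-1}\mathrm E_Q\tilde\lambda_1^2\le M^{-\eta/2}$. In (7), we may therefore replace each $\lambda_kv_k(\mathbf r^k)$ by its conditional mean given $Z$.

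For independent uniform sign vectors $\mathbf r,\mathbf r'$,
$$
\mathrm E_Q\big|\mathrm E_Q[\lambda_kv_k(\mathbf r^k)\mid Z]-\bar v_k\big|^2
=\mathrm E\Big[v_k(\mathbf r)\overline{v_k(\mathbf r')}\big(e^{\rho^2\mathbf r\cdot\mathbf r'}-1\big)\Big]\le\big(e^{2n\rho^4}-1\big)^{1/2}.
$$
The right side tends to zero, which proves (7).

For two systems,
$$
\mathrm E[AU]=\mathrm E_{Q\otimes Q}\Big[\frac A{M^2}\sum_{k_1,k_2}\lambda_{1,k_1}\lambda_{2,k_2}\,U(k_1,k_2,\mathbf r_1^{k_1},\mathbf r_2^{k_2})\Big].
$$
Apply (7) to system 1, with $k_2$ and the data of system 2 held fixed, and use $\mathrm E_Q\lambda_{2,k_2}=1$. Then apply (7) to system 2. This gives $\mathrm E[AU]=\mathrm E_{Q\otimes Q}[A]\,\mathrm EU+o(1)$. Taking $U=1$ gives $\mathrm EA=\mathrm E_{Q\otimes Q}[A]+o(1)$. Since $\mathrm EU$ does not depend on the initial conditioning, the lemma follows. ∎

*Proof of Theorem 1.* Pass to a sequence attaining the lower limit. We may assume $\bar\Delta=O(L)$ along it, so Lemma 1 gives $(T_1/n,T_2/n)\Rightarrow(\tau/t,\tau/t)$. Define
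$$
V(n_1,n_2)=\frac1{\sqrt n}\Big[\sum_{j\le n_1}r_{k_1}(C_{1j})-\sum_{j\le n_2}r_{k_2}(C_{2j})\Big].
$$
Then
$$
\Xi:=\frac{\Lambda_T-Db_x}{\delta\rho\sqrt n}=\Gamma-V(T_1,T_2)-Db',
$$
where $\Gamma=(\sum_{j\le T_1}Y_{1j}-\sum_{j\le T_2}Y_{2j})/(\rho\sqrt n)$ is observable and $b'=b_x/(\delta\rho\sqrt n)$ is a function of $(k_1,k_2)$.

Fix $z>0$. Note that $\delta\rho\sqrt n\to0$ and $\min\{\Xi^2,4/z^2\}\ge2(1-\cos z\Xi)/z^2$. Averaging (2) over $(k_1,k_2)$ and using (3) and the monotonicity of $K$, we get
$$
\bar\Delta\ge(1-o(1))\,n\rho^2\,\frac2{z^2}\,\mathrm E[1-\cos z\Xi]. \tag{8}
$$

Fix an integer $J$. For $1\le j\le J$ and $\sigma=\pm1$, let
$$
E_{j\sigma}=\{D=\sigma,\ (j-1)n/J<T_1,T_2\le jn/J\}.
$$
These events are disjoint, and $\mathbb 1_{E_{j\sigma}}e^{\mathrm iz\Gamma}$ is $\mathcal D$-measurable. By Lemma 1,
$$
\Pr\{E_{j,1}\cup E_{j,-1}\}\to\Pr\{(j-1)/J<\tau/t\le j/J\}.
$$
The variable $V_j=V(\lfloor jn/J\rfloor,\lfloor jn/J\rfloor)$ is independent of $b'$ and converges in law to $\mathrm N(0,2j/J)$. Lemma 2 therefore gives
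$$
\Big|\mathrm E\big[\mathbb 1_{E_{j\sigma}}e^{\mathrm iz\Gamma}\,e^{-\mathrm iz(V_j+\sigma b')}\big]\Big|\le\Pr\{E_{j\sigma}\}\,e^{-z^2j/J}+o(1).
$$

On $E_{j\sigma}$, the difference $|V(T_1,T_2)-V_j|$ is bounded by the oscillations of the two scaled walks over the $j$th interval. By Doob's $L^4$ inequality, the largest of these oscillations over all $j$ has fourth moment $O(1/J)$. Replacing $V_j$ by $V(T_1,T_2)$ thus costs at most $czJ^{-1/4}$ in total over $j$ and $\sigma$.

Since $1-\cos z\Xi\ge0$, letting $\delta\to0$ and then $J\to\infty$ gives
$$
\liminf\mathrm E[1-\cos z\Xi]\ge\mathrm E\big[1-e^{-z^2\tau/t};\ \tau\le t\big].
$$
Insert this in (8), let $z\to0$, and use (6):
$$
\liminf\frac{\bar\Delta}{L}\ge4(1-\eta)p\,\frac{\mathrm E[\tau;\tau\le t]}t .
$$
As $\eta$ and $t$ were arbitrary, the theorem follows. ∎

*Proof of Corollary 1.* It suffices to consider sequences along which $\sup_x\mathrm E_xT\le2d(\alpha)/\delta^2+O(L)$. Validity gives $e_x\le\alpha$. Together with $\Delta_x\ge0$, this gives $d(\alpha)\le d(e_x)\le d(\alpha)+o(1)$ uniformly in $x$. So the procedure is asymptotically exact, and $\mathrm E_xT-2d(\alpha)/\delta^2\ge\Delta_x$. Apply Theorem 1. ∎

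*Proof of Theorem 2.* Let $c_0=(1-2\alpha)/8$, and choose $t_0>1$ with $\Pr\{1/t_0<\tau<t_0\}>1-c_0$. Let $\ell$ be the least integer with $4^{-\ell}\le c_0\delta^2/(2t_0)$, and put $a=\rho_\ell/\delta$. Then $a\to0$, and $a^2/\delta^2$ is of exact order $\delta^{-4/s}L^{-6}$. Suppose, for a contradiction, that $\bar\Delta=o(a^2/\delta^2)$ along a sequence.

Take $x=(0,0,0)$ and $x'=(0,\beta^{(\ell)},-\beta^{(\ell)})$, with statistics $\Lambda_T$ and $\Lambda'_T$. By (2) and (3), the inequalities
$$
|D\Lambda_T-b_x|\le\frac a{4t_0},\qquad|D\Lambda_T'-b_{x'}|\le\frac a{4t_0} \tag{9}
$$
hold with probability tending to one under $x$ and under $x'$, respectively.

Let $E$ be the event that none of the first $\lfloor t_0/\delta^2\rfloor$ controls of either system is below $4^{-\ell}$. Then $\Pr_x\{E^c\}\le c_0$. On $E$, passing from $x$ to $x'$ only shifts the corresponding outputs by $\pm\rho_\ell$. The two laws of these observations, restricted to $E$, therefore differ by $O(a)$ in total variation.

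Each value $\sigma$ of $D$ has $\Pr_x$-probability at least $\frac12-e_x$, which tends to $4c_0$. By Lemma 1, for each $\sigma=\pm1$, the following hold together with $\Pr_x$-probability at least $2c_0-o(1)$: the event $E$, $D=\sigma$, $1/t_0<\delta^2T<t_0$, and both inequalities in (9). On this event $\Lambda_T-\Lambda_T'=a\delta^2T$, so
$$
\sigma(b_x-b_{x'})\ge a\delta^2T-\frac a{2t_0}>0 .
$$
The number $b_x-b_{x'}$ is deterministic, so this cannot hold for both signs. ∎

## C Proofs of Theorems 3 and 4

Here $w$ is fixed until the last line of the proof of Theorem 3. Constants may depend on $w$, the family and other fixed parameters, but never on $\delta$, the instance or the prior.

Let $R_n=S_n-\widehat S_n$ and $R^*=\max_{n\le\bar n}|R_n|$. Let $R(t)$ be the linear interpolant with $R(n\gamma)=R_n$. The round sums of the residuals are independent of the contrasts and controls. Hence
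$$
X(t)=\Lambda(t)+\delta R(t),
$$
where $\Lambda$ is a unit-variance Brownian motion with drift $(\theta_1-\theta_2)/(2\delta)$, independent of $\mathcal G_{\bar n}$. For fixed coefficients, $R$ is $\mathcal G_{\bar n}$-measurable and its law does not depend on the means. Put $G=\{\delta R^*\le L^{-2}\}$.

**Lemma 3 (Reduction to the Adjustment Error).** *Suppose that $\sup_x\mathrm E_x(R^*)^2=O(\delta^{-2+\varepsilon})$ for some $\varepsilon>0$. Then Procedure 1 is valid for small $\delta$ and asymptotically exact. Uniformly in $x$,*
$$
\Delta_x\le(1+o(1))\,\mathrm E_x[R(t^*)^2;G]+c\,\mathrm E_x[(R^*)^2;G^c]+2w+o(1). \tag{10}
$$
*On $G$, the conditional distribution function of $t^*$ given $\mathcal G_{\bar n}$ converges to that of $\tau$, uniformly in all variables.*

*Proof.* Markov's inequality gives $\Pr\{G^c\}=o(1/L)$. Let $\theta_1-\theta_2\ge\delta$; the other case is symmetric. On $G$, an error requires one of two events:

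- $\Lambda$ reaches $-b_\delta+L^{-2}$ before $b_\delta+L^{-2}$;
- $\Lambda(\bar n\gamma)\le b_\delta+1$.

Both probabilities decrease with the drift. At drift $1/2$, the probability of reaching $-u$ before $v$ is $(1-e^{-v})/(e^u-e^{-v})$. So the first probability is at most $\alpha-\alpha(1-\alpha)/L+O(L^{-2})$, and the second is $O(e^{-L^2/16})$. This proves validity.

On $G$, the time $t^*$ lies between the exit times of $\Lambda$ at the levels $\pm(b_\delta-L^{-2})$ and $\pm(b_\delta+L^{-2})$, both capped at $\bar n\gamma$. Under $\Pr_x$, these two times are independent of $\mathcal G_{\bar n}$ and converge almost surely to the exit time at $\pm b$. This gives the last assertion and, by path continuity, asymptotic exactness.

Under $\Pr_x$, $\Lambda(t)$ is the log-likelihood ratio for $H$ in the filtration generated by $\mathcal G_{\bar n}$ and the past of $\Lambda$. The time $t^*$ is a bounded stopping time in this filtration. The proof of Proposition 1 applies with $t^*$ in place of $\delta^2T$. Since $T\le t^*/\delta^2+2w$,
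$$
\Delta_x\le2w+2\delta^{-2}\,\mathrm E_xK(D\Lambda(t^*),b_\delta).
$$
If the boundary is hit, then $D\Lambda(t^*)-b_\delta=-D\delta R(t^*)$, and we apply (3) on $G$ and on $G^c$. Otherwise $K\le c(1+\delta R^*)^2$. This is at most $c\delta^2(R^*)^2$ when $\delta R^*>1$. The event that the boundary is missed and $\delta R^*\le1$ has probability $O(e^{-L^2/16})=o(\delta^2)$. This proves (10). ∎

We next study Algorithm 1 under an arbitrary prior $\pi$ on a $\delta^{\varrho}$-net $\mathcal F$ of $\mathbf B^2$. The exponent $\varrho$ is a large constant, and $\log|\mathcal F|\le cL$. We identify points of $\mathbf B^2$ with pairs of functions and write $\|u\|^2=\mathrm E[u_1(C)^2+u_2(C)^2]$.

In orthonormal coordinates, the contrasts of round $n$ are
$$
\widetilde Y_n=A_n(g)+Z_n .
$$
Here $Z_n$ is standard normal in dimension $2(w-1)$, and $A_n(u)$ is the vector of contrasts of the values of $u$ at that round's controls $\mathbf C_n$. For a pair $u$ of mean-zero functions,
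$$
\mathrm EF_n(u)=0,\qquad\mathrm EF_n(u)^2=w\|u\|^2,\qquad\mathrm E|A_n(u)|^2=(w-1)\|u\|^2 .
$$

Expectations without a subscript now include the prior. Define
$$
m_n=\mathrm E\|g-\widehat g_n\|^2,\qquad v_n=\mathrm E\big(S_n-\mathrm E[S_n\mid\mathcal G_n]\big)^2,\qquad\mathcal M=w\sum_{n<\bar n}m_n .
$$
The sequence $m_n$ is nonincreasing. The variables $F_n(g-\widehat g_{n-1})$ are martingale differences for $\sigma(g)\vee\mathcal G_n$. Since conditional means minimize squared error,
$$
v_n\le v_{n-1}+w\,m_{n-1},\qquad\text{and so}\qquad v_n\le\mathcal M\quad(n\le\bar n). \tag{11}
$$

Let $g'$ be a conditionally independent copy of $g$ given $\mathcal G_n$. Write $p_u$ for the data density under $u$ and $\bar p$ for its mixture. Then $\pi_up_u\pi_{u'}p_{u'}/\bar p\le(\pi_u\pi_{u'}p_up_{u'})^{1/2}$ and $\sum_{u,u'}(\pi_u\pi_{u'})^{1/2}\le|\mathcal F|$. Integrating out the contrasts gives, for any $\Phi\ge0$ depending on two pairs and the controls,
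$$
\mathrm E\,\Phi(g,g',\mathbf C)\le|\mathcal F|\max_{u,u'\in\mathcal F}\mathrm E\Big[\Phi(u,u',\mathbf C)\exp\Big(-\frac18\sum_{j\le n}|A_j(u-u')|^2\Big)\Big]. \tag{12}
$$

In Lemmas 4–7, $W$ is bounded. Conditionally on $(\mathcal G_n,\mathbf C_{n+1})$, let $\chi_n$ be the chi-square divergence of the joint law of $(g,\widetilde Y_{n+1})$ from the product of its marginals. Under this conditioning, let $U$ be a centered, Hilbert-space-valued function of one of these two variables. The Cauchy–Schwarz inequality gives
$$
\mathrm E\big\|\mathrm E[U\mid\text{the other variable}]\big\|^2\le\chi_n\,\mathrm E\|U\|^2 . \tag{13}
$$

**Lemma 4 (One Round Is Weakly Informative).** *For every $\omega>0$ there is a constant $c_\omega$ such that $\mathrm E(\chi_n-\omega)^+\le c_\omega e^{-n/c_\omega}$ for all $n$ and all priors.*

*Proof.* Let $\|\cdot\|_\infty$ denote the essential supremum over both components. By convexity of the divergence in its second argument, for every $a>0$,
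$$
\chi_n\le\mathrm E\big[e^{|A_{n+1}(g-g')|^2}-1\mid\mathcal G_n,\mathbf C_{n+1}\big]\le e^{2wa^2}-1+c\Pr\{\|g-g'\|_\infty>a\mid\mathcal G_n\}.
$$
Choose $a$ with $e^{2wa^2}-1=\omega$. Both $\|u-u'\|$ and $\|u-u'\|_\infty$ are continuous on the compact set $\mathbf B^2\times\mathbf B^2$, and they vanish together. So there is $a'>0$ such that $\|u-u'\|\le a'$ implies $\|u-u'\|_\infty\le a$.

Take a fixed finite $a'/4$-net of $\mathbf B^2$ for $\|\cdot\|$. Let $\tilde g$ minimize $\sum_{j\le n}(|A_j(u)|^2-2A_j(u)\cdot\widetilde Y_j)$ over this net. Given $g$, the summands are independent and uniformly sub-Gaussian, with mean $(w-1)(\|u-g\|^2-\|g\|^2)$. A union bound gives $\Pr\{\|\tilde g-g\|>a'/2\}\le ce^{-n/c}$. The same bound holds for $g'$, which has the same joint law with the data. Thus $\Pr\{\|g-g'\|>a'\}\le2ce^{-n/c}$. ∎

**Lemma 5 (Area under the Learning Curve).** *Uniformly over priors, $\mathcal M\le\frac w{w-1}(4p+o(1))L$.*

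*Proof.* We use the identity of Guo et al. (2005). For a bounded random vector $A$ and an independent standard normal vector $Z$,
$$
I(A;A+Z)=\frac12\int_0^1\mathrm E\big|A-\mathrm E[A\mid\sqrt y\,A+Z]\big|^2\,\mathrm dy,
$$
and the integrand is nonincreasing in $y$.

Apply this to $A=A_{n+1}(g)$, conditionally on $(\mathcal G_n,\mathbf C_{n+1})$. By (13), the integrand at $y=1$ is at least $1-\chi_n$ times the conditional total variance of $A$. That variance is bounded and has expectation $(w-1)m_n$. Summing over rounds, the chain rule and Lemma 4 give, for every $\omega>0$,
$$
(1-\omega)(w-1)\sum_{n<\bar n}m_n\le2I(g;\mathcal G_{\bar n})+O_\omega(1).
$$

Round $g$ to a point $g^\circ$ of a $(\delta/L)$-net of $\mathbf B^2$ with at most $(cL/\delta)^{2p}$ points. The Kullback–Leibler divergence between the data laws at $g$ and $g^\circ$ is at most $c\bar n(\delta/L)^2=O(1)$. Therefore
$$
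I(g;\mathcal G_{\bar n})\le2p\log(cL/\delta)+O(1)=(2p+o(1))L.
$$
Since $\omega$ is arbitrary, the lemma follows. ∎

The next lemma allows all past rounds to be readjusted at nearly the current prediction error.

**Lemma 6 (Error after Refitting).** *For every $\omega>0$ there is a constant $c_\omega$ such that, for all $n\ge2$ and all priors,*
$$
v_n\le nw\,m_{n-1}+n^2w\big[\omega(m_{n-2}-m_{n-1})+c_\omega e^{-n/c_\omega}\big].
$$

*Proof.* Let $\widehat g^{(j)}$ be the posterior mean based on rounds $1,\dots,n$ other than $j$, and put $\xi_j=F_j(g-\widehat g^{(j)})$. Then $v_n\le\mathrm E(\sum_j\xi_j)^2$ and $\mathrm E\xi_j^2=wm_{n-1}$. By exchangeability, it remains to bound $\mathrm E\xi_j\xi_k$ for $j=n-1$ and $k=n$.

Put $u=g-\widehat g_{n-2}$ and $U_j=\mathrm E[g\mid\mathcal G_{n-2},\mathbf C_j,\widetilde Y_j]-\widehat g_{n-2}$, and define $U_k$ likewise. Then
$$
\xi_j=F_j(u)-F_j(U_k),\qquad\xi_k=F_k(u)-F_k(U_j).
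$$
Given $(g,\mathcal G_{n-2})$, the two rounds are independent. Three of the four products have mean zero, as one sees by integrating over $\mathbf C_j$ or $\mathbf C_k$. In the fourth, integrate out the independent noises $Z_j$ and $Z_k$. With $\bar U_j=\mathrm E[U_j\mid g,\mathcal G_{n-2},\mathbf C_j]$, the Cauchy–Schwarz inequality and symmetry give
$$
\mathrm E\xi_j\xi_k=\mathrm E\big[F_j(\bar U_k)F_k(\bar U_j)\big]\le w\,\mathrm E\|\bar U_j\|^2 .
$$
The variable $U_j$ is bounded and is centered given $(\mathcal G_{n-2},\mathbf C_j)$. By (13) and Lemma 4,
$$
\mathrm E\|\bar U_j\|^2\le\omega\,\mathrm E\|U_j\|^2+c_\omega e^{-n/c_\omega}.
$$
Finally, $\mathrm E\|U_j\|^2=m_{n-2}-m_{n-1}$. ∎

Fix $\zeta>0$ and an integer $J\ge3$. Let $h=\lceil\zeta/\gamma\rceil$, and refit at rounds $h,2h,\dots,Jh$. Stage $\ell$, for $0\le\ell<J$, consists of the rounds $\ell h\le n<(\ell+1)h$. Stage $J$ consists of the rounds $Jh\le n\le\bar n$. Let $R^*_\ell$ be the maximum of $|R_n|$ over stage $\ell$. Put
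$$
q_\ell=\Pr\{\ell\zeta<\tau\le(\ell+1)\zeta\}\quad(\ell<J),\qquad q_J=\Pr\{\tau>J\zeta\}.
$$

**Lemma 7 (Bayes Risk of the Adjustment).** *For every $\eta>0$, there are $w,\zeta,J$ such that, for all small $\delta$ and all priors, Algorithm 1 satisfies*
$$
\mathrm E\Big[\sum_{\ell=0}^Jq_\ell(R_\ell^*)^2+\delta(R^*)^4\Big]\le(4\kappa p+\eta)L. \tag{14}
$$

*Proof.* For $\ell<J$, let $a_\ell$ be the sum of $wm_n$ over stage $\ell$. These numbers are nonincreasing, and their sum is at most $\mathcal M$.

Let $2\le\ell<J$. Some $n\in[(\ell-1)h+2,\ell h]$ has $m_{n-2}-m_{n-1}\le m_{(\ell-1)h}/(h-1)$. Apply Lemma 6 at this $n$, and then (11) up to round $\ell h$. Since $hw\,m_{(\ell-1)h}\le a_{\ell-2}$,
$$
v_{\ell h}\le(1+2J\omega)\,\ell a_{\ell-2}+o(1).
$$
As $\omega$ is arbitrary and $\mathcal M=O(L)$, we have $v_{\ell h}\le\ell a_{\ell-2}+o(L)$.

Within a stage, $R_n-R_{\ell h}$ is a martingale. Doob's and Minkowski's inequalities give
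$$
\mathrm E(R_\ell^*)^2\le(\sqrt\ell+2)^2a_{\ell-2}+o(L)\quad(2\le\ell<J),\qquad\mathrm E(R_\ell^*)^2\le9\mathcal M\quad(\text{all }\ell).
$$
A finite nonincreasing nonnegative sequence is a nonnegative combination of indicators of initial segments. Hence
$$
\sum_\ell q_\ell\,\mathrm E(R_\ell^*)^2\le\big[\kappa'+9(q_0+q_1+q_J)\big]\mathcal M+o(L),\qquad\kappa'=\max_{2\le k<J}\frac1{k-1}\sum_{\ell=2}^kq_\ell(\sqrt\ell+2)^2 .
$$
By the definition of $\kappa$,
$$
\sum_{\ell\le k}\ell q_\ell\le\zeta^{-1}\mathrm E[\tau;\tau\le(k+1)\zeta]\le\kappa(k+1).
$$
So the $k$th term of the maximum is at most $(\kappa(k+1)+4\sqrt k+4)/(k-1)$, which tends to $\kappa$ as $k\to\infty$. For each fixed $k$, that term tends to zero with $\zeta$. Thus $\limsup_{\zeta\to0}\kappa'\le\kappa$, uniformly in $J$. By Lemma 5, taking $w$ large, $\zeta$ small and then $J$ large bounds the sum in (14) by $(4\kappa p+\eta/2)L$.

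It remains to show that $\mathrm E(R^*)^4=O(L^4)$. Let $u$ be a difference of two members of $\mathcal F$. Boundedness gives
$$
\mathrm Ee^{-|A_1(u)|^2/8}\le e^{-c_1\|u\|^2},\qquad\mathrm Ee^{\pm2\lambda F_1(u)}\le e^{c\lambda^2\|u\|^2}\quad(0<\lambda\le1),
$$
with $c_1>0$. For a small fixed $\lambda$, the Cauchy–Schwarz inequality then gives $\mathrm E\exp(\pm\lambda F_1(u)-|A_1(u)|^2/8)\le1$. By (12),
$$
\mathrm Ee^{c_1n\|g-g'\|^2}\le|\mathcal F|,\qquad\mathrm E\exp\Big(\lambda\Big|\sum_{j\le n}F_j(g-g')\Big|\Big)\le2|\mathcal F| .
$$
With Jensen's inequality, these give $\mathrm E\|g-\widehat g_n\|^4\le cL^2/(n+1)^2$ for all $n$, and $\mathrm ER_n^4\le cL^4$ at each refitting round.

For a martingale $M$ with differences $d_n$ and predictable variation $\langle M\rangle$, Burkholder (1973, Theorem 21.1) gives $\mathrm E\max|M_n|^4\le c(\mathrm E\langle M\rangle^2+\mathrm E\max|d_n|^4)$. Take $d_n=F_n(g-\widehat g_{n-1})$, which is bounded. By Minkowski's inequality, the right side is at most $c(\sum_{n\le\bar n}L/n)^2+c=O(L^4)$. Since $R^*\le\max_{\ell\le J}|R_{\ell h}|+2\max_n|M_n|$, the proof is complete. ∎

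*Proof of Theorem 3.* Fix $\eta>0$ and take $w,\zeta,J$ from Lemma 7. Consider the vectors in $\mathbb R^{\mathcal F}$ that dominate the risk, under the loss in (14), of some convex combination of adjustments from Algorithm 1. The loss is convex in the adjustment, so these vectors form a convex set.

This set must contain a vector with all coordinates below $(4\kappa p+\eta)L+1$. Otherwise a separating hyperplane would supply a prior that violates Lemma 7. Fix the corresponding adjustment.

Its risk bound extends to all of $\mathbf B^2$ with error $o(1)$. Indeed, $|S_n|$ and $|\widehat S_n|$ are at most $c\bar n$. Moving to a nearest point of $\mathcal F$ changes $S_n$ by at most $c\bar n\delta^\varrho$, and changes the data law by at most $c\sqrt{\bar n}\,\delta^\varrho$ in total variation. So $\varrho=10$ suffices.

All $q_\ell$ are positive. Thus, uniformly in $x$, we have $\mathrm E_x(R^*)^2=O(L)$ and $\mathrm E_x(R^*)^4=O(L/\delta)$. Lemma 3 applies, and
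$$
\mathrm E_x[(R^*)^2;G^c]\le\delta^2L^4\,\mathrm E_x(R^*)^4=o(1).
$$

Note that $h\gamma\to\zeta$. On $G$ and given $\mathcal G_{\bar n}$, the time $t^*$ falls in the interval spanned by stage $\ell$ with probability $q_\ell+o(1)$. It falls in one of the $J$ gaps of length $\gamma$ between stages with probability $o(1)$. Since $R$ is $\mathcal G_{\bar n}$-measurable,
$$
\mathrm E_x[R(t^*)^2;G]\le\sum_\ell q_\ell\,\mathrm E_x(R_\ell^*)^2+o(L).
$$
By (10), $\bar\Delta\le(4\kappa p+\eta+o(1))L$. Letting $\eta$ tend to zero sufficiently slowly with $\delta$ preserves validity and asymptotic exactness, and proves the theorem. ∎

*Proof of Theorem 4.* Let $w=2$ and $y=\delta^{-2/s}$. Let $\overline W$ be the largest value of $W$ among the four controls of a round. For a difference $u$ of two members of $\mathcal F$, we have $|A_1(u)|^2\le c\overline W^2$. Hence $\mathrm E[|A_1(u)|^2;\overline W>y]\le c_2y^{2-s}$. On $\{\overline W\le y\}$, we have $1-e^{-|A_1(u)|^2/8}\ge|A_1(u)|^2/(c_3y^2)$. Therefore
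$$
\mathrm Ee^{-|A_1(u)|^2/8}\le\exp\Big(-\frac{\|u\|^2-c_2y^{2-s}}{c_3y^2}\Big).
$$
Apply (12) with $\Phi=\exp\big(n(\|g-g'\|^2-c_2y^{2-s})/(c_3y^2)\big)$. Jensen's inequality gives, for $n\ge1$,
$$
m_n\le\mathrm E\|g-g'\|^2\le c_2y^{2-s}+\frac{c_3y^2\log|\mathcal F|}n .
$$
Also $m_0\le c$. Without refitting, $R_n$ is a martingale, so Doob's inequality gives, for every prior,
$$
\mathrm E(R^*)^2\le4\mathcal M\le c\,\delta^{-4/s}L^2 .
$$

The separation argument above yields one convex combination of adjustments with this bound, plus one, at every point of $\mathcal F$. To extend it to $\mathbf B^2$, let $\Sigma$ be the sum of $W$ over all controls in the $\bar n$ rounds. Then $|S_n|,|\widehat S_n|\le\Sigma$. Moving to a nearest point of $\mathcal F$ changes $S_n$ by at most $c\delta^\varrho\Sigma$. Given the controls, it changes the law of the contrasts by at most $\min\{1,c\delta^\varrho\Sigma\}$ in total variation. With $\varepsilon=\min\{1,s-2\}$, the risk therefore changes by at most
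$$
c\,\delta^{\varrho}\,\mathrm E\Sigma^2+c\,\delta^{\varrho\varepsilon}\,\mathrm E\Sigma^{2+\varepsilon}\le c\,\delta^{\varrho\varepsilon}\,\bar n^{3},
$$
which is $o(1)$ for $\varrho$ large.

Hence $\sup_x\mathrm E_x(R^*)^2=O(\delta^{-4/s}L^2)$. Since $4/s<2$, Lemma 3 applies and gives all the conclusions. ∎
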